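# Extensively many phases beyond the random demixing spinodal of a crowded complex fluid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fluid of $N$ species with partially structured and partially random virial coefficients can become unstable to random demixing at a density of order $\sqrt N$. We determine the order of the number of phases into which it then separates. We assume Gaussian noise of uniform amplitude, repulsive family interactions, and a same-species crowding term that caps the density of each species and may be arbitrarily weak. The parent composition is drawn from a sufficiently small cube around the uniform one. For every fixed scaled density beyond the spinodal, we prove that with high probability every equilibrium state has at least $cN$ phases, where $c>0$. This matches the Gibbs bound up to a constant factor. The cause is replica symmetry breaking: the fluid as a whole is strictly more susceptible than its individual phases, and $o(N)$ phases cannot make up the difference.

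*Keywords:* Phase coexistence, Random matrices, Gibbs phase rule, Spin glasses

## 1. Introduction

The cytoplasm contains thousands of macromolecular species and forms liquid compartments [1]. Since most of their interactions are unknown, Sear and Cuesta [2] modelled the second virial coefficients by a random matrix. Carugno, Neri and Vivo [3] grouped the species into families and identified three instabilities. Family condensation and family demixing come from outlier eigenvalues. Random demixing comes from the edge of the continuous spectrum and has no counterpart in fluids with few components. Nonuniform compositions were treated in [4].

These results concern the Hessian of the homogeneous state. They locate the instability but do not say what the fluid separates into. In [3] the unstable mode is interpreted in terms of two daughter phases, and the role of higher virial coefficients is left open.

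What is known beyond the instability comes mainly from simulations and approximate theories [5–8]. Shrinivas and Brenner [6] related the number of phases reached by the dynamics to the number of unstable modes. Qiang, Luo and Zwicker [7] found equilibrium counts that grow roughly linearly with $N$ in Flory–Huggins mixtures. Bartolucci and Olmeda [8] applied soft-spin methods to the dynamics. We know of no published proof that random demixing produces a growing number of phases.

Here we prove that it produces a number of order $N$. We use the model of [3] with uniform Gaussian noise and repulsive family interactions, stabilised by a crowding term, and a random parent composition close to the uniform one. The result holds at every fixed scaled density above the spinodal, however close to it.

The proof links the phase count to a familiar property of spin glasses: their equilibrium susceptibility exceeds the susceptibility within one state [10]. A phase-separated fluid absorbs a change of composition in two ways. It deforms its phases, and it redistributes volume among them. With $R$ phases, the second mechanism acts in at most $R-1$ directions, so a finite gap between the two susceptibilities should require $R$ of order $N$. The main difficulty is to show that very soft modes inside the phases cannot supply the missing response.

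Sections 2 and 3 set out the coexistence problem and the model. Section 4 states the theorem, section 5 deduces it from two estimates on susceptibilities, and section 6 discusses its limits. The estimates are proved in the appendices. They use the Parisi formula [11, 12], the methods of Auffinger and Chen [13], Chatterjee's proof of disorder chaos [14], and a concentration idea from the generalised TAP approach [15].

## 2. Phase coexistence in fluids with many components

Let $f$ be a continuous free energy density on a cube $I^N$ of compositions. A *state* with parent composition $v$ is a probability measure on $I^N$ with mean $v$. The points of its support are its *phases*. We write $\langle\cdot\rangle$ for the average in a state. For phases $z^a$ with volume fractions $\phi_a$, this is $\sum_a\phi_a(\cdot)$.

An *equilibrium state* minimises $\langle f\rangle$. The minimum $f_{\rm eq}(v)$ is the convex envelope of $f$, and we denote its Hessian by
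$$S=\nabla^2f_{\rm eq}(v).$$
Let $R(v)$ be the least number of phases in an equilibrium state. Carathéodory's theorem gives the Gibbs bound $R(v)\le N+1$.

We write $\mathrm{tr}=N^{-1}\mathrm{Tr}$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. Functions of symmetric matrices, such as $H_+$ and $\min(S,L)$, act on the eigenvalues. "With high probability" (w.h.p.) refers to $N\to\infty$. Constants $C$ do not depend on $N$.

## 3. Families, noise and crowding

Fix a reference total density $\rho$ and consider the free energy density
$$\sum_i\rho_i(\log\rho_i-1)+\frac12\sum_{i,j}\rho_iB_{ij}\rho_j+\frac\rho N\sum_iV(N\rho_i/\rho).\tag{1}$$
The first two terms are those of [3]. On their own they are unbounded below once some $B_{ii}$ is negative. The third contains same-species virial terms of higher order. Such a stabilising term is also used in [9]. We make three assumptions.

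**(H1)** $B=D+\sigma Z$ with $\sigma>0$ fixed. The symmetric matrix $Z$ has independent centred Gaussian entries, of variance $1$ off the diagonal and $2$ on it. The species form $F$ families with positive limiting proportions, and $D_{ij}=\mu_{s(i)s(j)}$ for a fixed symmetric matrix $\mu$.

**(H2)** The family interactions are repulsive: $\sum_{s,t}\mu_{st}a_sa_t\ge c_0(\sum_sa_s)^2$ for some $c_0>0$ and all $a\in\mathbb R^F$. Any positive definite $\mu$ qualifies.

**(H3)** For some $b>0$, the function $U(x)=x(\log x-1)+V(x)$ is continuous on $[0,1+b]$ and smooth inside, and larger $x$ are forbidden. Its derivative tends to $-\infty$ and $+\infty$ at the two ends. It is definable in the real exponential field, as is any expression built from polynomials, $\exp$ and $\log$.

An example, for any $a,b>0$, is
$$V(x)=a\,(1+b-x)\log(1+b-x).\tag{2}$$

Put $\rho=\varrho\sqrt N$ with $\varrho>0$ fixed, and $\rho_i=(\rho/N)(1+z_i)$ with $z_i\in I=[-1,b]$. Up to an affine function and a positive factor, which do not affect coexistence, (1) equals
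$$f(z)=\sum_iW(z_i)+\tfrac12z^T(G+D')z,\tag{3}$$
where
$$G=\frac Z{\sqrt N},\qquad D'=\frac D{\sigma\sqrt N},\qquad W(z)=\frac{U(1+z)-U(1)-U'(1)z}{\varrho\sigma}.$$
We call a matrix with density proportional to $e^{-N\mathrm{Tr}G^2/4}$ a GOE matrix, also when it acts on a subspace of $\mathbb R^N$. Its norm is at most $3$ except with exponentially small probability.

Under (H2) the uniform state loses stability by random demixing, when $W''(0)=2$. The spinodal is therefore
$$\varrho_c=U''(1)/(2\sigma).$$
For (2), $U''(1)=1+a/b$, so the value $\sqrt N/(2\sigma)$ of [2, 3] is recovered as $a/b\to0$.

## 4. The number of coexisting phases

Define
$$\mathcal H_v(y)=-\tfrac12y^TGy-\sum_iW(v_i+y_i),\qquad \mathcal H=\mathcal H_0,\qquad \mathcal E=\lim_{N\to\infty}\frac1N\max_{\sum_iz_i=0}\mathcal H(z).$$
The constant $\mathcal E\ge0$ is the ground state energy of a soft-spin glass. Appendix A gives a Parisi formula for it and shows that $\mathcal E>0$ when $\varrho>\varrho_c$.

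**Theorem 1.** *Assume (H1)–(H3), and let $\varrho>\varrho_c$ or, more generally, $\mathcal E>0$. There are $c,\epsilon_0>0$ with the following property. Fix $\epsilon\in(0,\epsilon_0)$ and draw $v$ uniformly from $[-\epsilon,\epsilon]^N$, independently of $Z$. Then*
$$\mathbb P\big(cN\le R(v)\le N+1\big)\to1.$$

Suppose that $U''$ is minimal at $x=1$, as in (2) with $a=b^2$. For $\varrho<\varrho_c$ the function $f$ is then strictly convex w.h.p., so $R=1$. For these fluids the count passes from one to order $N$ exactly at the spinodal.

The parent composition has to be perturbed. For $a=b=1$ the function $f$ is even, and at $v=0$ two phases $\pm z$ form an equilibrium state. The theorem shows that this two-phase picture fails under an arbitrarily small random perturbation, with $c$ independent of its size.

## 5. Susceptibility of the fluid and of its phases

Writing the phases as $z=v+y$, set
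$$g(v)=f_{\rm eq}(v)-\tfrac12v^T(G+D')v=\min_{\langle y\rangle=0}\big\langle-\mathcal H_v(y)+\tfrac12y^TD'y\big\rangle.\tag{4}$$
This is concave in $G$, and $\frac12\langle yy^T\rangle$ is a supergradient for every equilibrium state. Hence, for almost every $G$, all equilibrium states have the same covariance $M=2\nabla_Gg$. Each has more than $r=\operatorname{rank}M$ phases.

We measure the susceptibility of a single phase by
$$m_\eta(z)=\min\{1,\mathrm{tr}(H(z)_++\eta)^{-1}\},\qquad H(z)=\mathrm{diag}\,W''(z_i)+G.$$
The regulariser $\eta>0$ removes the contribution of very soft modes.

**Proposition 2.** *Assume (H1)–(H3) and $\mathcal E>0$. There are constants $0\le e_*<\chi_*\le1$ such that, with $\Lambda=\chi_*+1/\chi_*$, the following hold for every $\alpha>0$.*

*(i) For each $\eta>0$ there is $\delta>0$ such that w.h.p. $m_\eta(z)\le e_*+\alpha$ for all interior $z$ with $|\sum_iz_i|\le\delta N$ and $\mathcal H(z)\ge N(\mathcal E-\delta)$.*

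*(ii) For each sufficiently small $\epsilon$ and $v$ as in Theorem 1, w.h.p.*
$$\big|g(v)+N\mathcal E-\tfrac12\Lambda|v|^2\big|\le\alpha\epsilon^2N.$$

*(iii) For each sufficiently small $\epsilon$ and the same $v$, w.h.p. $\mathrm{tr}\min(S,2\Lambda+6)\le\Lambda+\alpha$.*

Define
$$p(m)=m\,[1+(\Lambda-m)^2].$$
On $[0,1]$ we have $p''=6m-4\Lambda<0$, and $p'(\chi_*)=\chi_*^{-2}-1\ge0$. So $p$ is strictly increasing on $[0,\chi_*]$, and $p(\chi_*)=\Lambda$.

**Proposition 3.** *In the same setting, consider a sequence $N\to\infty$ with $v$ uniform in $[-\epsilon_N,\epsilon_N]^N$, where $\epsilon_N\to0$. Let $\delta_N\to0$, suppose that $\{r\le\delta_NN\}$ has probability at least $1/\log N$, and condition on this event. Along a subsequence, for a suitable equilibrium state and any $\eta=\eta_N$ tending to zero slowly enough,*
$$\mathrm{tr}\min(S,2\Lambda+6)\ge2\Lambda-\langle p(m_\eta(z))\rangle-o(1)\quad\text{in probability.}$$

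*Proof of Theorem 1.* Suppose that it fails. For each $j$ there are then $\epsilon_j<1/j$ and $\pi_j>0$ such that $\mathbb P(r\le N/j)\ge\pi_j$ for infinitely many $N$. Choose such an $N=N_j$ so large that $\pi_j\ge1/\log N$ and the exceptional events of Proposition 2 have probability $o(\pi_j)$, with $\alpha,\eta\to0$ slowly. Condition on $r\le N/j$.

By (ii), $g(v)=-N\mathcal E+o(N)$. Equation (4) and (H2) give $\langle(\sum_iy_i)^2\rangle\le CN^{3/2}$. Thus all phases, apart from a volume fraction $o(1)$, have $\sum_iz_i=o(N)$ and hence $\mathcal H(z)\le N\mathcal E+o(N)$.

Since $\mathcal H_v(y)=\mathcal H(z)+O(\epsilon_jN)$, equation (4) also gives $\langle\mathcal H(z)\rangle\ge N\mathcal E-o(N)$. So all but a vanishing volume fraction of the phases satisfy the conditions of (i). Proposition 3 yields
$$\mathrm{tr}\min(S,2\Lambda+6)\ge2\Lambda-p(e_*)-o(1).$$
Since $p(e_*)<\Lambda$, this contradicts (iii). ∎

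## 6. Conclusions

In the crowded fluid (1), random demixing of a typical near-uniform parent leads to order $N$ coexisting phases. The free energy gained is the ground state energy of a spin glass. The strict inequality $e_*<\chi_*$, which forces the large count, follows from the failure of the replica symmetric solution.

The result concerns the equilibrium of a mean-field free energy and says nothing about interfaces or relaxation times. The constants depend on the density and on the crowding term, and we do not identify a limit of $R/N$. Family-dependent noise amplitudes are not covered. Neither are attractive family interactions, for which the fluid may also split along the family modes of [3].

## Appendix A. Ground states of the soft-spin glass

### A.1. The Parisi functional

Fix $u>0$. An order parameter is a measure $\hat\gamma=\gamma(t)dt+\ell\delta_u$ on $[0,u]$, with $\gamma\ge0$ nondecreasing and integrable and $\ell\in\mathbb R$. Let $\chi=\hat\gamma([0,u])$, and let $\Phi$ solve
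$$\partial_t\Phi+\tfrac12(\Phi_{ww}+\gamma\Phi_w^2)=0,\qquad\Phi(u,w)=\max_{z\in I}\,[wz+\tfrac12\ell z^2-W(z)].\tag{A.1}$$
We use the usual regularity of this equation. For $t<u$, the function $\Phi(t,\cdot)$ is smooth, with $\Phi_w\in I$ and $\Phi_{ww}>0$. Its derivatives are bounded in terms of $b$, $u-t$ and $\int\gamma$.

Let $\mathsf B$ be a Brownian motion, and let $d\mathsf w_t=\gamma\Phi_w(t,\mathsf w_t)dt+d\mathsf B_t$ with $\mathsf w_0=h$. Along this process put $\Gamma(t)=\mathbb E\Phi_w^2$ and $k(t)=\mathbb E\Phi_{ww}$. Itô's formula gives
$$d\Phi_w=\Phi_{ww}\,d\mathsf B,\qquad\Gamma'=\mathbb E\Phi_{ww}^2\ge k^2,\qquad k'=-\gamma\Gamma'.\tag{A.2}$$

We also use the control representation of [13], in the form
$$\Phi(0,h)=\sup_z\mathbb E\Big[z(h+\mathsf B_u)-W(z)+\tfrac12\int z_t^2\,\hat\gamma(dt)\Big].\tag{A.3}$$
Here $z$ ranges over $I$-valued functions of the Brownian path, and $z_t$ is its conditional mean at time $t$. To check (A.3), apply Itô's formula along $w_t=h+\mathsf B_t+\int_0^t\gamma z_s\,ds$. The left side exceeds the expectation by
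$$\tfrac12\int\gamma\,\mathbb E(z_t-\Phi_w(t,w_t))^2dt+\mathbb E\big[\Phi(u,w_u)-w_uz-\tfrac12\ell z^2+W(z)\big].$$
Both terms are nonnegative. They vanish exactly when $w=\mathsf w$ and $z=\Phi_w(u,\mathsf w_u)$. This derivative exists almost surely, because the drift is monotone and so $\mathsf w_u$ has no atoms. By Gronwall's inequality, maximising sequences converge to this $z$. The supremum can therefore be differentiated in any parameter that enters linearly.

If $\int\gamma$ and $\ell$ stay bounded, order parameters have weakly convergent subsequences, with part of $\gamma$ possibly joining the atom. Along these, $\Phi(0,\cdot)$ converges with all its derivatives. For the lower bound, fix $z$ in (A.3). For the upper bound, note that moving the mass near $u$ into the atom increases (A.3). The same holds for varying $u$, after rescaling time.

### A.2. The zero-temperature formula

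Divide the indices into finitely many types $\tau$ with positive limiting proportions $c_\tau$. Let $P_\tau$ be compactly supported finite measures on $\mathbb R$, none of them a point mass. The multi-species Parisi formula ([11, Proposition 6.1]; see [12, Theorems 1.1, 1.2 and Lemma 3.1]) states that
$$\lim_{N\to\infty}\frac1{\beta N}\mathbb E\log\int e^{-\frac\beta2y^TGy-\frac{\beta^2}{4N}|y|^4}\prod_idP_{\tau(i)}(y_i)=\min_\zeta\Big\{\sum_\tau c_\tau\Phi^\tau(0,0)+\frac\beta4\int q^2d\zeta\Big\}.\tag{A.4}$$
The minimum is over compactly supported probability measures on $[0,\infty)$. The function $\Phi^\tau$ solves the equation in (A.1) with $\gamma(t)=\beta\zeta([0,t])$ and
$$\Phi^\tau(T,w)=\beta^{-1}\log\int e^{\beta wy-\beta^2Ty^2/2}dP_\tau(y),\qquad T\ge\max\operatorname{supp}\zeta.$$

A maximum *on the shell $u$* is taken over $\big||y|^2/N-u\big|\le\alpha$ and divided by $N$, with $N\to\infty$ and then $\alpha\to0$. All such maxima concentrate, by Gaussian concentration. Let $\Phi^*$ be the Legendre transform of $\Phi(0,\cdot)$.

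**Lemma A.1.** *Let $u\in(0,b)$. Let $v$ be constant on types, with limiting empirical law $\pi$ supported sufficiently near $0$.*

*(a) For any $\hat\gamma$ and any function $\lambda$, the maximum of $\mathcal H_v(y)+\sum_i\lambda(v_i)y_i$ on the shell $u$ is at most*
$$\int\big[\Phi(0,\lambda(v)-\chi v)-\lambda(v)v+\tfrac12\chi v^2\big]d\pi-\tfrac12\int t\,d\hat\gamma.$$

*(b) The maximum of $\mathcal H_v$ on the shell $u$, over vectors with zero sum on each type, is $\min_{\hat\gamma}\mathcal P_\pi$, where*
$$\mathcal P_\pi(u,\hat\gamma)=-\int\big[\Phi^*(v)+\tfrac12\chi v^2\big]d\pi-\tfrac12\int t\,d\hat\gamma.$$
*Some minimiser has $\int\gamma\le1$ and $|\ell|\le C$, uniformly in $\pi$ and locally uniformly in $u$. For $\pi=\delta_0$, it also has $\Phi_{ww}(0,h)\le1$ at the minimum point $h$ of $\Phi(0,\cdot)$.*

*Proof.* In (A.4), take
$$dP_\tau=\exp\beta\big[\lambda_\tau y+\tfrac12(\ell+\beta u)y^2-W(v_\tau+y)\big]dy.$$
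Let $\mathcal P^\beta$ be the expression in braces minus $\ell u/2+\beta u^2/4$. It bounds from above the free energy of $\mathcal H_v+\lambda\cdot y$ on the shell. By uniform continuity of $W$, this free energy tends to the maximum as $\beta\to\infty$.

If $\zeta$ is carried by $[0,u]$, take $T=u$. Then $\mathcal P^\beta=\sum_\tau c_\tau\Phi^\tau(0,0)-\frac12\int t\,d\hat\gamma$. As $\beta\to\infty$ the terminal integral becomes a maximum, and the substitution $z=v+y$ in (A.3) gives the expression in (a). Using $\min(\gamma,\beta)$ proves (a). Minimising over $\lambda$ gives the upper bound in (b).

For the lower bound, $\min_\zeta\mathcal P^\beta$ is convex and coercive in $(\lambda,\ell)$. It is differentiable, being also a minimum of functions with uniformly bounded second derivatives. At its minimum, the Gibbs measure therefore concentrates on $|y|^2/N\approx u$ and on vanishing type averages. The constrained free energy thus equals $\min\mathcal P^\beta$. Shrinking $y$ slightly and recentring makes the type sums exactly zero.

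It remains to bound the minimiser. Define $\Gamma$ and $k$ from the $\Phi^\tau$, averaged over types, so that (A.2) still holds. Stationarity in $\lambda$ gives $\Gamma(0)=0$. Stationarity in $\ell$ says that the terminal spin has second moment $u$, so $\Gamma\le u$.

Varying $\zeta$ shows that it is carried by the minimisers of $q\mapsto\int_0^q(t-\Gamma(t))dt$. On its support, therefore, $\Gamma(q)=q$ and $\Gamma'(q)\le1$. In particular the support lies in $[0,u]$, and $k(u)=\beta(u-\Gamma(u))$. With $q_0=\min\operatorname{supp}\zeta$, (A.2) gives
$$k(0)=k(q_0)\le1,\qquad k(0)=k(u)+\beta\int(\Gamma(u)-q)\,d\zeta=\int_0^u\gamma.$$
Hence $\int\gamma\le1$. Testing with centred spin laws of variance slightly above and below $u$ now bounds $\ell$, and testing with slightly biased laws bounds $\lambda$. Let $\beta\to\infty$ along a subsequence and use the continuity from section A.1. ∎

Write $\mathcal E(u)=\min\mathcal P_{\delta_0}(u,\cdot)$. A centred law on $I$ has variance at most $b$, with equality only if it sits on the endpoints. Such configurations are not optimal, since $|W'|$ diverges there and shrinking them gains energy. Thus
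$$\mathcal E=\sup_{0<u<b}\ \min_{\hat\gamma,h}\Big[\Phi(0,h)-\tfrac12\int t\,d\hat\gamma\Big].\tag{A.5}$$

If $\varrho>\varrho_c$, take the lowest unit eigenvector of $G$, which is uniform on the sphere. Multiply it by $\theta\sqrt N$ and clip its entries at $\pm\sqrt\theta$. The resulting vector has sum $o(N)$, and
$$\mathcal H/N\to\theta^2(1-W''(0)/2)+o(\theta^2).$$
This is positive for small $\theta$, so $\mathcal E>0$.

From now on $\mathcal E>0$. The set $\mathcal U$ of maximisers in (A.5) is then a compact subset of $(0,b)$.

### A.3. The gap between the susceptibilities

At a minimiser $(\hat\gamma,h)$, with optimal $z$ in (A.3), put $\kappa=\Phi_{ww}(0,h)$ and $e=\mathbb E[z\mathsf B_u]/u$.

**Lemma A.2.** *For each $u\in(0,b)$ the minimiser is unique, and $\kappa,\chi,e$ are continuous in $u$. For $u\in\mathcal U$,*
$$0<e<\kappa=\chi\le1.$$

*Proof.* By (A.3), the functional is convex in $(\hat\gamma,h)$. Given two minimisers, the optimal $z$ for their midpoint is optimal for both. By (A.2), this $z$ determines $\Gamma$, $k$ and hence $\gamma$. It is not constant, and it satisfies
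$$W'(z)=h+\mathsf B_u+\int\gamma z_t\,dt+\ell z,$$
which determines $h$ and $\ell$. This proves uniqueness, and Lemma A.1 then gives $\kappa\le1$.

Compactness and uniqueness give continuity of the minimiser. If $\mathsf B_u$ is multiplied by $\varsigma$ in (A.3), the value is convex in $\varsigma$, with derivative $ue$ at $\varsigma=1$. So $e$ is continuous too.

Next translate $\hat\gamma$ in time by $s$, extending it by zero or cutting it at the origin. This gives an order parameter for $u+s$. Since $\Phi_w(0,h)=0$,
$$\mathcal E(u+s)\le\mathcal E(u)+\tfrac s2(\kappa-\chi)+o(s)$$
for both signs of $s$, locally uniformly in $u$. Exchanging $u$ and $u+s$ shows that $\mathcal E'(u)=(\kappa-\chi)/2$. This vanishes on $\mathcal U$.

Finally, $e=u^{-1}\int_0^uk\,dt$. By (A.2), $e<\kappa$ unless $\gamma\equiv0$, so suppose that $\gamma\equiv0$. Then $z$ is a bounded function of $\mathsf B_u$, and stationarity gives $\mathbb Ez=0$ and $\mathbb Ez^2=u$. Its Hermite expansion yields
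$$\Gamma(t)=\sum_{j\ge1}a_j^2(t/u)^j,\qquad\sum_ja_j^2=u.$$
A bounded nonconstant function is not linear, so $\Gamma(t)<t$ on $(0,u)$. Adding a small constant to $\gamma$ changes the functional at the rate $\frac12\int(\Gamma-t)dt<0$, a contradiction. ∎

We set $\chi_*=\max_{\mathcal U}\chi$ and $e_*=\max_{\mathcal U}e$, so that $e_*<\chi_*\le1$.

### A.4. Proof of Proposition 2(i)

Suppose that the claim fails. With probability bounded away from zero, we then find vectors $z=z(G)$ with arbitrarily small errors in $\mathcal H(z)/N\approx\mathcal E$, in $\sum_iz_i/N\approx0$ and in $|z|^2/N\approx u\in\mathcal U$, but with $m_\eta(z)>e_*+\alpha$.

By (H3), $W''\to\infty$ at the ends of $I$, since definable functions are monotone near an endpoint. Let $H^L$ be the compression of $H(z)$ to the indices with $W''(z_i)\le L$. Let $T=(H^L_++\eta)^{-1}$, extended by zero. As $L\to\infty$, the Schur formula shows that the resolvent of $H^L$ approaches that of $H(z)$ in norm, uniformly in $z$. So we can fix $L$ with $\mathrm{tr}\,T>e_*+\alpha/2$.

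Add $\sqrt t\,G'$ to $G$, where $G'$ is an independent GOE matrix. Let $w$ be $TG'z$ with its entries clipped at $\pm t^{-1/4}$, and use the trial vector $z-\sqrt t\,w$. Conditionally on $G$, the vector $w$ is symmetric and its sum is $o(N)$. By Taylor expansion, the mean energy of the trial vector is
$$\mathcal H(z)+tuN\,\mathrm{tr}\big(T-\tfrac12TH^LT\big)+o(t)N\ \ge\ \mathcal H(z)+\tfrac12tuN\,\mathrm{tr}\,T+o(t)N.$$

The trial vector lies on a shell $u'=u+O(\sqrt t)$. Apply Lemma A.1(a), rescaled, with the minimiser for $u'$. The bound for $G+\sqrt t\,G'$ is obtained by multiplying $\mathsf B_u$ by $\sqrt{1+t}$ in (A.3). By the convexity and continuity noted above, it is at most $\mathcal E+\frac12tu\,e(u)+o(t)$. For small $t$ this contradicts $\mathrm{tr}\,T>e_*+\alpha/2$. ∎

## Appendix B. Response to the parent composition

### B.1. Building states from ground states

**Lemma B.1.** *For each $\alpha>0$ and all sufficiently small $\epsilon$, w.h.p.*
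$$g(v)\le-N\mathcal E+\tfrac12\Lambda|v|^2+C\Big|\sum_iv_i\Big|+\alpha\epsilon^2N\quad\text{for all }\|v\|_\infty\le2\epsilon.$$

*Proof.* First let $v$ be deterministic, with values in a fine grid of $[-2\epsilon,2\epsilon]$. Take as types the pairs (family, value of $v_i$), and pass to a subsequence along which their proportions converge. Let $\Sigma$ be the polytope of vectors $y$ with $v+y\in I^N$ and zero sum on each type. Types of vanishing proportion do not affect the limiting maximum.

*Energy.* Choose $u\in\mathcal U$ with $\chi(u)=\chi_*$. As $\epsilon\to0$, the minimisers from Lemma A.1(b) converge to the unique minimiser for $\delta_0$, uniformly in $\pi$. Expand $\Phi^*$ to second order at $0$, where its second derivative is $1/\kappa$. This gives
$$\liminf_{N\to\infty}\frac1N\max_\Sigma\mathcal H_v\ge\mathcal E-C\Big|\int v\,d\pi\Big|-\frac\Lambda2\int v^2d\pi-o(\epsilon^2).\tag{B.1}$$

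*Chaos.* We adapt Chatterjee's argument [14]. Draw $y,y'$ from the Gibbs measures proportional to $e^{\beta\mathcal H_v}$ on $\Sigma$, for two GOE matrices with correlation $x$. Put $q=y\cdot y'/N$ and $\varphi_j(x)=\mathbb Eq^j$.

Then $\varphi_j(x)$ is the correlation, between the two matrices, of the Gibbs average of $(y/\sqrt N)^{\otimes j}$. It is therefore a power series in $x$ with nonnegative coefficients, and its derivative is the correlation of the Gaussian gradients. Up to a factor $C\beta\sqrt N$, such a gradient is the Gibbs moment of order $j+2$ minus the product of those of orders $j$ and $2$. Correlation is a positive semidefinite form, so for even $j$ the Cauchy–Schwarz and Hölder inequalities give
$$\varphi_j'\le C\beta^2N\varphi_{j+2}.$$
Thus $\Psi(x,\lambda)=\mathbb Ee^{\lambda Nq^2}$ satisfies $\partial_x\Psi\le C\beta^2\partial_\lambda\Psi$, and $\Psi(x,\lambda)\le\Psi(0,\lambda+C\beta^2x)$.

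At $x=0$ the two vectors are independent, exchangeable within types and centred on each type. By Azuma's inequality for permutations, $\Psi(0,\lambda)$ is bounded for small $\lambda$. So $\varphi_2(x_0)\le C/N$ for some $x_0>0$. Hölder's inequality for the power series gives $\varphi_2(x)\to0$ for every $x<1$.

Now fix $G$, and average the Gibbs measure over a matrix that has correlation $x$ with $G$. The resulting measure satisfies
$$\mathbb E\|\langle yy^T\rangle\|_F^2=N^2\varphi_2(x^2)=o(N^2).$$
For large $\beta$ and $x$ near $1$, its mean energy per species is arbitrarily close to $\max_\Sigma\mathcal H_v/N$.

*Uniformity.* Let $E_\delta(v)$ be the maximum of $\langle\mathcal H_v\rangle$ over measures on vectors with zero family sums, subject to $\|\langle yy^T\rangle\|_F\le\delta N$. For every $\delta>0$, the mean of $E_\delta(v)/N$ obeys (B.1), uniformly over grid vectors.

The function $E_\delta(v)$ is $\delta N$-Lipschitz in $G$ for the Frobenius norm. Deviations of size $\alpha'N$ therefore have probability at most $e^{-\alpha'^2N/(C\delta^2)}$. For small $\delta$ we can take a union bound over the exponentially many grid vectors. This use of nearly orthogonal replicas follows [15].

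*Exact constraints.* A measure admissible for $E_\delta$ has $|\langle y\rangle|^2\le\delta N$. Set $y_i=0$ wherever $|\langle y_i\rangle|>\delta^{1/4}$, and subtract $\langle y_i\rangle$ elsewhere. Then subtract from each $y$ its family averages. Finally multiply by $1-C(\delta^{1/4}+\text{mesh})$.

The result is admissible in (4) for every parent within one mesh of $v$, and it has $D'y=0$. Its energy per species has changed by an amount that vanishes with $\delta$ and the mesh. Choosing first the mesh and then $\delta$ completes the proof. ∎

### B.2. Proof of Proposition 2(ii)

The upper bound is Lemma B.1. For the lower bound, $\langle y\rangle=0$ in (4) gives
$$-g(v)\le\max_y\big[\mathcal H_v(y)+\Lambda v\cdot y-\tfrac12y^TD'y\big].$$
By (H2), the maximiser has $\sum_iy_i=o(N)$. Shells outside a fixed neighbourhood of $\mathcal U$ lose an amount of order $N$, so they are irrelevant for small $\epsilon$.

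On any other shell $u$, round $v$ to a fine grid, keeping $v+y$ fixed. Apply Lemma A.1(a) with the minimiser $(\hat\gamma,h)$ for $u$ and with $\lambda(v)=h+\Lambda v$. Since $\int v\,d\pi=0$, the bound is
$$\mathcal E(u)+\tfrac12\big[\kappa(\Lambda-\chi)^2+\chi-2\Lambda\big]\int v^2d\pi+O(\epsilon^3).$$
On $\mathcal U$ the bracket equals $p(\chi)-2\Lambda\le-\Lambda$. By continuity, it is at most $-\Lambda+\alpha$ on a small neighbourhood. A finite cover by shells finishes the proof. ∎

### B.3. Proof of Proposition 2(iii)

Fix $G$ with $\|G\|\le3$ and $\mathrm{tr}\,G=o(1)$, for which Lemma B.1 holds. Call $v$ *good* if it satisfies (ii) and $|\sum_iv_i|\le N^{3/4}$. Put $\tilde g(v)=f_{\rm eq}(v)-\frac12v^TGv$, so that $\tilde g+\frac32|v|^2$ is convex. Let $\mathbb F$ be the span of the family indicators.

For good $v$, and for $w\perp\mathbb F$ with $\|w\|_\infty\le\sqrt\alpha\,\epsilon$, Lemma B.1 gives
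$$\tilde g(v+w)-\tilde g(v)\le\Lambda v\cdot w+C\alpha\epsilon^2N.$$
Hence $(\nabla\tilde g-\Lambda v)\cdot w\le C\alpha\epsilon^2N$. By duality, $\nabla\tilde g-\Lambda v$ is within $\ell_1$-distance $C\sqrt\alpha\,\epsilon N$ of $\mathbb F$. Convexity also bounds $|\nabla\tilde g|$ by a power of $N$.

For $\theta<1/3$, the map $v\mapsto v+\theta\nabla\tilde g(v)$ is injective, with Jacobian $\det(1+\theta(S-G))$. It sends the good set into polynomially many translates of the $\ell_1$-neighbourhood, of radius $C\sqrt\alpha\,\epsilon N$, of the cube $(1+\theta\Lambda)[-\epsilon,\epsilon]^N$.

Integrating $\exp(-\mathrm{dist}_{\ell_1}/(\alpha^{1/4}\epsilon))$ bounds the volume of this neighbourhood by $[2\epsilon(1+\theta\Lambda)]^Ne^{C\alpha^{1/4}N}$. By the area formula and Markov's inequality, w.h.p.
$$N^{-1}\log\det(1+\theta(S-G))\le\theta\Lambda+C\alpha^{1/4}.$$
For small $\theta$, the left side is at least $\theta\,\mathrm{tr}\min(S,2\Lambda+6)-C\theta^2-o(1)$. Take $\theta=\alpha^{1/8}$ and rename $\alpha$. ∎

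## Appendix C. Soft modes of a deformed GOE matrix

Let $K$ be a GOE matrix of dimension $N-o(N)$. Let $A\succeq-3$ be deterministic, with spectral law converging to $\nu$ on $[-3,\infty]$. By Pastur's theorem [16], the spectral law of $H=K+A$ converges to a law $\nu'$ whose Stieltjes transform solves
$$m(z)=\int\frac{d\nu(a)}{a-z-m(z)}.$$

Assume that $\nu'$ is carried by $[0,\infty]$, and put $m_0=\lim_{\eta\downarrow0}m(-\eta)$. Taking imaginary parts gives $|m|\le1$. The function $z+m(z)$ is real analytic and strictly increasing on $(-\infty,0)$, so the Stieltjes transform of $\nu$ is real on its image. Hence $\nu$ is carried by $[m_0,\infty]$.

**Lemma C.1.** *Fix $\eta\in(0,1/4)$ and write $m=m(-\eta)$.*

*(a) For $j=0,1,2$, the traces $\mathrm{tr}\,K^j(H_++\eta)^{-1}$ converge in probability to $m$, $-m^2$ and $m+m^3$.*

*(b) Let $\mathcal S$ be a deterministic subspace of dimension $o(N)$. W.h.p., for all $\psi$,*
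$$-\psi^TK\psi\le(2m_0+11\sqrt\eta)|\psi|^2+3\eta^{-2}\,\mathrm{dist}(H\psi,\mathcal S)^2.$$

*Proof.* For the resolvent at a nonreal point, the three limits in (a) follow from Gaussian integration by parts. They determine the limits of the signed measures $\mathrm{tr}\,K^j\mathbf 1(H\in\cdot)$. These limits are carried by $[0,\infty]$, so analytic continuation to $-\eta$ gives (a).

For (b), we first record a consequence of the Sudakov–Fernique inequality. Compare $-\psi^TK\psi$ with $2\mathsf g\cdot\psi$, where $\mathsf g$ is Gaussian with covariance $1/N$. Together with concentration, this shows that for deterministic $T\succ0$ on a deterministic subspace, w.h.p. all its unit vectors satisfy
$$-\psi^TK\psi\le\psi^TT^{-1}\psi+\mathrm{tr}\,T+o(1).\tag{C.1}$$

Since $\|K\|\le3$, we may assume that $|\psi|=1$ and $\mathrm{dist}(H\psi,\mathcal S)\le\eta$. Split the spectrum of $A$ into three parts:

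- a high part, above a cutoff that tends slowly to infinity;
- a low part of dimension $o(N)$, outside which $A\ge m_0-o(1)$;
- a middle part, on which we round $A$ to $\hat A$ with a slowly vanishing mesh.

Let $\Pi$ be spanned by the low part, the projections of $\mathcal S$ onto the eigenspaces of $\hat A$, and the image under $A^{-1}$ of the high projection of $\mathcal S$. If the cutoff and mesh vary slowly enough, $\dim\Pi=o(N)$. Let $\Pi'$ be the part of the middle space orthogonal to $\Pi$. It is $\hat A$-invariant and orthogonal to $\mathcal S$.

Projecting the condition on $H\psi$ onto the high part shows that $\psi=\psi_1+\psi_2+o(1)$, with $\psi_1\in\Pi$ and $\psi_2\in\Pi'$. Let $H'$ be the compression of $K+\hat A$ to $\Pi'$, and let $Y:\Pi\to\Pi'$ be the off-diagonal block of $K$. Projecting onto $\Pi'$ gives
$$|(H'+\eta)\psi_2+Y\psi_1|\le2\eta+o(1).$$

Put $T=(\hat A+\eta-m)^{-1}$ on $\Pi'$, so that $T\succ0$ and $\mathrm{tr}\,T\to m$. Applying (C.1) to the corresponding matrix for $\eta/3$ shows that $H'+\eta\succeq\eta/2$.

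The block $Y$ is Gaussian, independent of $H'$, and has $o(N)$ columns. Therefore $Y^T(H'+\eta)^{-1}Y=m+o(1)$ in norm. Also, the compression of $K$ to $\Pi$ has norm $o(1)$. Completing the square gives
$$\psi_2^T(H'+\eta)\psi_2+2\psi_2^TY\psi_1\le-m|\psi_1|^2+8\eta+o(1).$$
With $E=-\psi^TK\psi$, this reads
$$\psi_2^TT^{-1}\psi_2\le E-m+8\eta+o(1).$$

Finally let $\lambda=1-\sqrt\eta$. Apply (C.1) with $T/\lambda$ on $\Pi'$ and a slowly diverging multiple of the identity on $\Pi$. We obtain
$$E\le\lambda(E-m+8\eta)+m/\lambda+o(1).$$
Hence $E\le2m+10\sqrt\eta+o(1)$, and $m\le m_0$. ∎

## Appendix D. Response of a fluid with few phases

This appendix proves Proposition 3.

### D.1. The Hessian of the convex envelope

The real exponential field is o-minimal. Consequently, definable families of nonempty sets admit definable selections, and definable functions are $C^2$ outside a set of lower dimension [17].

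Equilibrium states are exactly the minimisers of $\langle\sum_iW(z_i)\rangle$ with mean $v$ and covariance $M$. We may therefore select one as a definable function of $(v,M)$. We give it $N+1$ phases $z^a$, possibly repeated, with positive weights $\phi_a$. For almost every $(G,v)$ these are differentiable and $r$ is locally constant.

Let $Q$ be the orthogonal projector onto $\ker M$, and set
$$K=QGQ,\qquad\mathcal D=(v,M,G-K).$$
We regard $K$ as a matrix on $\ker M$.

By (H3) the phases are interior. They minimise $f(z)-z\cdot\nabla f_{\rm eq}(v)$, so their Hessians $H_a=\nabla^2f(z^a)$ are positive semidefinite. The Schur complement of $H_a$ on $\ker M$, formed with a generalised inverse if necessary, is $K+A_a\succeq0$, where $A_a$ depends only on $\mathcal D$. Lemma D.1 below implies that it is almost surely invertible. Put
$$X_a=(K+A_a)^{-1},\qquad\bar X=\langle X_a\rangle.$$

The gradient of $f_{\rm eq}$ is constant on the convex hull of the phases, so $S=QSQ$. Differentiating $\nabla f(z^a)=\nabla f_{\rm eq}(v)$ in $v$ gives $H_a\,\delta z^a=S\,\delta v$, and hence $Q\,\delta z^a=X_aS\,\delta v$. Differentiating $\sum_a\phi_az^a=v$ gives $Q\,\delta v=\langle Q\,\delta z^a\rangle$. Thus
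$$S=\bar X^{-1}\text{ on }\ker M,\qquad S=0\text{ on the range of }M.\tag{D.1}$$

### D.2. The disorder conditioned on the phases

**Lemma D.1.** *Given $\mathcal D$, the law of $K$ has a density $\Theta$ with respect to the GOE law, and $\Theta$ is nondecreasing in every positive semidefinite direction.*

*Proof.* Fix $v$ and a matrix $J_0\succeq0$. Consider the map $\mathcal T(G)=G+J$, where $J=QJ_0Q$. Adding $J$ does not lower the value in (4) of any state, and it leaves that of the equilibrium states unchanged. So $\mathcal T$ preserves $M$ and $\mathcal D$, and it is injective.

We claim that its Jacobian is at least one. The derivative $M'=2\nabla_G^2g$ is symmetric and negative semidefinite. It vanishes on the space $\mathcal N$ of symmetric matrices supported on $\ker M$. Differentiating $JM=0$ shows that the component of $\delta J$ orthogonal to $\mathcal N$ is $-\mathcal L\,\delta M$, where
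$$\mathcal LY=M^+YJ+JYM^+$$
and $M^+$ is the pseudoinverse. The operator $\mathcal L$ is symmetric and positive semidefinite. The derivative of $\mathcal T$ is block triangular, with determinant $\det(1-\mathcal LM')\ge1$.

Hence $\int\Psi(\mathcal T(G))\,dG\le\int\Psi(G)\,dG$ for all $\Psi\ge0$. Now use
$$\mathrm{Tr}\,G^2=\mathrm{Tr}\,K^2+\mathrm{Tr}(G-K)^2.$$
It follows that the measure $e^{N\mathrm{Tr}K^2/4}\,\mathbb P(dK\mid\mathcal D)$ gives the translate of a set by $J$ at least the mass of the set itself. Taking $J_0$ in a countable dense set, this holds for all $J\succeq0$ in $\mathcal N$. Averaging over $J$ shows that the measure is absolutely continuous, and its density is monotone. ∎

From now on we condition on $r\le\delta_NN$. This event depends only on $\mathcal D$, so the lemma remains valid. All moments of $\|G\|$ stay bounded. Since $|\mathrm{Tr}K|\le|\mathrm{Tr}G|+r\|G\|$, we have
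$$\vartheta:=\mathbb E|\mathrm{tr}K|\to0.$$

The lemma has two consequences. First, let $\Omega(K)\succeq0$ be a smooth field, bounded together with its derivative. Integration by parts gives
$$\mathbb E\,\mathrm{div}_K\Omega\le\tfrac N2\,\mathbb E\,\mathrm{Tr}(\Omega K).\tag{D.2}$$

Second, given $\mathcal D$, join $0$ to $K$ by a matrix Brownian bridge, normalised so that free Brownian motion has the GOE law at time one. This process is a Brownian motion plus Föllmer's drift [18], which is proportional to the logarithmic gradient of a Gaussian smoothing of $\Theta$. By the lemma, the drift is positive semidefinite. Hence
$$K=K_0+\Delta_0,\qquad\Delta_0\succeq0,\qquad\mathbb E\,\mathrm{tr}\,\Delta_0\le\vartheta,\tag{D.3}$$
where $K_0$ is GOE given $\mathcal D$. Since $\|\Delta_0\|\le6$ w.h.p., $\mathrm{tr}\,\Delta_0^2\to0$ in probability.

### D.3. A quadratic inequality for the response

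For $s>0$ put $\Omega=(1+s\bar X)^{-1}$ and $t_a=\mathrm{tr}\,X_a\Omega$. At fixed $\mathcal D$ we have $\delta\Omega=s\langle\Omega X_a\,\delta K\,X_a\Omega\rangle$. Therefore
$$\mathrm{div}_K\Omega=\tfrac s2\big\langle(\mathrm{Tr}X_a\Omega)^2+\mathrm{Tr}(X_a\Omega)^2\big\rangle\ge\tfrac s2N^2\langle t_a^2\rangle.$$
Apply (D.2), first with each $A_a$ shifted by a positive constant, and remove the shift by Fatou's lemma. Since $\Omega=1-s\bar X\Omega$,
$$\mathbb E\langle t_a^2\rangle\le\vartheta/s-\mathbb E\,\mathrm{tr}(K\bar X\Omega).\tag{D.4}$$

As $\mathrm{tr}\,\bar X\Omega=\langle t_a\rangle$, this implies $\mathbb E\langle t_a^2\rangle\le C+2\vartheta/s$. Taking $s=1/L$ gives
$$\mathbb E\,\mathrm{tr}\,\mathbf 1(\bar X>L)\le C/L+C\sqrt{\vartheta/L}.\tag{D.5}$$
Along a subsequence, the mean spectral measure of $\bar X$ thus converges. The limit has a finite first moment, because $\limsup\mathbb E\,\mathrm{tr}\,\bar X\Omega\le C$ for every fixed $s$.

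Choose $L_N\to\infty$ slowly and put $\Xi=\mathbf 1(\bar X\le L_N)$. The eigenvalues of $\bar X\Xi$ are then uniformly integrable under the mean spectral measure. Choose $s=s_N\to0$ so slowly that $\vartheta/s\to0$ and $\mathbb E\,\mathrm{tr}(1-\Xi)/s\to0$. We obtain
$$\mathbb E\,\mathrm{tr}\,\bar X|\Omega-\Xi|\to0,\qquad\mathbb E\langle t_a^2\rangle\le C.\tag{D.6}$$

Below, a phase $a$ is drawn with probability $\phi_a$, and $o(1)$ denotes convergence in probability including this draw. By (D.6), $\mathrm{tr}\,\Xi X_a\Xi=t_a+o(1)$, and both traces are uniformly integrable. This allows us to average the estimates that follow.

### D.4. Reduction to an independent GOE matrix

Let $\eta=\eta_N\to0$ slowly. Split off the soft part of $X_a$ by writing
$$X_a=(K+A_a+\eta)^{-1}+U_a^2,\qquad U_a\succeq0,\qquad\omega_a=\mathrm{tr}\,\Xi U_a^2\Xi.$$
Diagonalising $K+A_a$ gives $\|(K+A_a)U_a\|_F^2\le\eta N$. We want to apply Lemma C.1(b) to the columns of $\Xi U_a$. Since $\Xi$ depends on $K$, we first encode the discarded directions by a variable of small entropy.

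Let $(\lambda_j,\xi_j)_{j\le d}$ be the eigenpairs of $\bar X$ with $\lambda_j>L_N$, so that $d=o(N)$. Use a cubic lattice of spacing $N^{-1/2}$ in $\ker M$, determined by $\mathcal D$. Let $w_j$ be a lattice point nearest to $\sqrt{\lambda_j}\,\xi_j$, and let $w_j'$ be one nearest to $Kw_j$. Both rounding errors have length at most $1/2$.

A ball of radius $x$ contains at most $(C+Cx)^N$ lattice points. By (D.5), the entropy of $\mathcal W=(w_j,w_j')_{j\le d}$ is therefore at most
$$C+CN\,\mathbb E\sum_j\log\big(\lambda_j(2+\|K\|)\big)=o(N^2).$$
This also bounds the mean relative entropy of the law of $K_0$, given $(\mathcal D,\mathcal W)$, with respect to the GOE law.

Talagrand's inequality [19] bounds the squared quadratic transport distance to the GOE law by $4/N$ times the relative entropy. Together with (D.3), it gives a coupling
$$K=K_1+\Delta,\qquad\mathrm{tr}\,\Delta^2=o(1),\qquad\|\Delta\|\le6\ \text{w.h.p.},$$
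in which $K_1$ is GOE given $(\mathcal D,\mathcal W)$.

Define
$$c_{aj}=\lambda_j^{-1/2}U_a\xi_j,\qquad U_a'=U_a-\sum_jw_jc_{aj}^T.$$
Since $\langle U_a^2\rangle\preceq\bar X$, the $d\times d$ matrix $\langle c_{aj}\cdot c_{aj'}\rangle$ is at most the identity. Hence
$$\Big\langle\Big\|\sum_jb_jc_{aj}^T\Big\|_F^2\Big\rangle\le d\qquad\text{whenever all }|b_j|\le1.\tag{D.7}$$
In particular, $\|U_a'-\Xi U_a\|_F^2=o(N)$. By uniform integrability,
$$\langle\|\Delta U_a'\|_F^2\rangle\le2\,\mathrm{Tr}(\Delta\bar X\Xi\Delta)+2\|\Delta\|^2d=o(N).$$

We now use the identity
$$(K_1+A_a)U_a'+\sum_j(A_aw_j+w_j')c_{aj}^T=(K+A_a)U_a+\sum_j(w_j'-Kw_j)c_{aj}^T-\Delta U_a'.$$
Each term on the right has squared Frobenius norm $o(N)$. Let $\mathcal S_a$ be the span of the vectors $A_aw_j+w_j'$. It has dimension $o(N)$ and depends only on $(\mathcal D,\mathcal W,a)$. The squared distances of the columns of $(K_1+A_a)U_a'$ from $\mathcal S_a$ sum to $o(N)$.

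### D.5. The soft modes carry no response

Pass to a subsequence along which the spectral law of $A_a$ converges in distribution. By Skorokhod's representation, we may apply Appendix C conditionally on $(\mathcal D,\mathcal W,a)$. Its hypothesis on $\nu'$ holds by the Hoffman–Wielandt inequality, since $K+A_a\succeq0$ and $\mathrm{tr}\,\Delta^2=o(1)$.

Put $m_a=m_\eta(z^a)$. The matrices $K+A_a$ and $H(z^a)$ differ by rank $O(r+F)$. So, if $\eta$ tends to zero slowly enough, $m_a$ is within $o(1)$ of the corresponding $m_0$.

In Lemma C.1(a), replacing $K_1$ by $K$ and inserting $\Xi$ change the traces by $o(1)$. In particular,
$$t_a=m_a+\omega_a+o(1).$$
Apply Lemma C.1(b) to the columns of $U_a'$, with a fixed parameter that is then sent to zero. The estimates of section D.4 give
$$-\mathrm{tr}(K\Xi U_a^2\Xi)\le2m_a\omega_a+o(1).$$
Adding the regular part, we find
$$-\mathrm{tr}(K\Xi X_a\Xi)\le m_a^2+2m_a\omega_a+o(1)=2m_at_a-m_a^2+o(1).$$
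Insert this into (D.4), using (D.6). The result is
$$\mathbb E\langle(t_a-m_a)^2\rangle\to0,\qquad\text{and hence}\qquad\mathbb E\langle\omega_a\rangle\to0.$$

To conclude, let $Y=\Xi(\Lambda+K)$. By (D.1) and completing the square,
$$S\succeq S_0:=Y+Y^T-Y^T\bar XY.$$
W.h.p. $S_0\preceq2\Lambda+6$. Comparing eigenvalues gives $\mathrm{tr}\min(S,2\Lambda+6)\ge\mathrm{tr}\,S_0$. We have $\mathrm{tr}\,Y=\Lambda+o(1)$. Since the soft part is negligible, Lemma C.1(a) gives
$$\mathrm{tr}\,Y^T\bar XY=\big\langle\Lambda^2m_a-2\Lambda m_a^2+m_a+m_a^3\big\rangle+o(1)=\langle p(m_a)\rangle+o(1).$$
This proves Proposition 3. ∎
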